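\documentclass{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{What Regularization Parameter-Maps Can Reconstruct: Universality,
Optimal Rates and Artefacts of Weighted Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which images weighted total variation (TV)-minimization can produce when its parameter-map depends on the data, as it does when the map is the output of a neural network. For denoising $n$ pixels in dimension $d\ge2$ at noise level $\sigma$, we show that almost nothing of the TV-prior survives. With high probability, every image whose residual has Meyer norm at most $c\sigma a$ is, after local averaging over $O(a)$ pixels in each direction, the exact minimizer for some parameter-map. The scale $a$ can be of order $(\log n)^{3/2}$. As a consequence, weighted TV matches the error of any given denoiser with leading constant one, up to an explicit remainder. Its minimax risk over H\"older classes of order $s$ is of exact order $n^{-2s/(2s+d)}+n^{-2/d}$. In the plane this is optimal for every $s$, whereas no data-independent map improves on $n^{-4/7}$. The same mechanism lets a parameter-map draw an arbitrary low-contrast picture from pure noise, with an accuracy that we determine up to constants. For an arbitrary linear forward operator we also identify the high-resolution limit of the set of reconstructions. It contains false lesions even for exact and complete data. Two-sided bounds on the map restore a guarantee against such artefacts.
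\end{abstract}

\section{Introduction}

Suppose that an image $f\in\R^n$ is to be recovered from data
\begin{equation}\label{eq:data}
z=Af+\sigma\xi ,
\end{equation}
where $A$ is linear, $\xi$ is standard Gaussian noise and $\sigma>0$. A spatially adaptive version of total variation (TV) regularization \cite{ROF} solves
\begin{equation}\label{eq:P}
\min_x\ \tfrac12\|Ax-z\|_2^2+\|\Lambda\nabla x\|_1 ,
\end{equation}
where the \emph{parameter-map} $\Lambda\ge0$ has one entry for each pixel and direction. For denoising, that is for $A=I$, we write $S(z,\Lambda)$ for the solution.

Supervised bilevel methods learn one map from training data and apply it to all future data \cite{Chung}. Kofler et al.\ \cite{Kofler} instead let a neural network compute $\Lambda=\Lambda(z)$, and obtain clear improvements over scalar parameters in MRI, CT and video denoising. The network influences the image only through the convex problem \eqref{eq:P}, and this is the reason for regarding the method as interpretable and unlikely to invent structure. Two questions decide the value of this design. How much accuracy is lost by forcing a network to act through \eqref{eq:P}? And which false images does \eqref{eq:P} exclude? The second question is left open in the conclusion of \cite{Kofler}. Both concern the set of all solutions of \eqref{eq:P} as $\Lambda$ varies.

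One restriction on this set is classical. In Meyer's norm $\|\cdot\|_G$, the dual of TV \cite{Meyer}, the residual of a solution satisfies $\|z-S(z,\Lambda)\|_G\le\|\Lambda\|_\infty$. This is a form of data consistency. Our main result, Theorem \ref{thm:univ}, says that for noisy data in dimension $d\ge2$ there is essentially no other restriction. With high probability, for all images $g$ and all scales $a\ge C(\log n)^{3/2}$ simultaneously,
\begin{equation}\label{eq:main}
\|z-g\|_G\le c\,\sigma a\quad\Longrightarrow\quad S(z,\Lambda)=Pg\ \text{ for some }\Lambda ,
\end{equation}
where $P$ averages over distances of $O(a)$ pixels. The reason is that a parameter-map can interlock two adjacent regions like combs. It can then hand the brighter noise pixels along their common boundary to whichever region is supposed to be brighter. The data then appear to support an edge that the map has chosen.

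This gives a favorable answer to the first question. Every denoiser can be converted into a rule $\Lambda(z)$ with the same error, up to the error of averaging the true image at a polylogarithmic scale (Corollary \ref{cor:emul}). On H\"older classes of order $s$ we obtain the following mean squared errors (Theorem \ref{thm:rates}):
\[
\begin{array}{ll}
\text{arbitrary estimators (classical):}& \asymp n^{-2s/(2s+d)},\\[2pt]
\text{data-adaptive maps:}& \asymp n^{-2s/(2s+d)}+n^{-2/d},\\[2pt]
\text{data-independent maps:}& \gtrsim n^{-4/(d+5)}.
\end{array}
\]
Thus for planar images a first-order regularizer with adaptive weights is optimal for every order of smoothness, and it even attains the optimal constant. For $d=3$, which includes image sequences, it is rate-optimal exactly up to $s=3$.

The answer to the second question is unfavorable. By \eqref{eq:main}, a map can produce any low-contrast picture from pure noise (Corollary \ref{cor:noise}). Noise is not even necessary. For any injective operator, the set of solutions converges under grid refinement to the set of all images whose data fit cannot be improved by reducing their contrast (Theorem \ref{thm:limit}). This condition puts no constraint on the shape or the regularity of level sets.

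The paper proceeds as follows. Section \ref{sec:models} fixes the notation and reviews earlier work. Section \ref{sec:constr} contains the deterministic construction, and Section \ref{sec:risk} the probabilistic results. Section \ref{sec:appl} treats artefacts, undersampled MRI, ill-posed problems and maps shared between directions. Section \ref{sec:concl} discusses limitations and open problems.

\section{Weighted Total Variation Regularization Models}\label{sec:models}

\subsection{Weighted Total Variation and Notations}

Let $d\ge2$, let $N$ be a power of two, and put $\I=\{0,\dots,N-1\}^d$ and $n=N^d$. Pixels at distance one are joined by an edge, and $\nabla x(e)$ is the forward difference along the edge $e$. We set
\[
\TV_\Lambda(x)=\|\Lambda\nabla x\|_1=\sum_e\Lambda_e|\nabla x(e)|,\qquad \TV(x)=\sum_e|\nabla x(e)| .
\]
In $\TV(x;U)$ the last sum is restricted to edges with both ends in $U$. We write $\bar x$ for the mean of $x$, $\|x\|_n=n^{-1/2}\|x\|_2$ and $\osc x=\max x-\min x$. Positive constants $c,C$ may change from line to line and depend only on $d$ unless stated otherwise. We use the discrete Poincar\'e inequality
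\begin{equation}\label{eq:poinc}
\min_{t\in\R}\|u-t\|_{\ell^1(Q)}\le C\ell\,\TV(u;Q)
\end{equation}
for a cube $Q$ of side $\ell$. By comparing the means of adjacent cubes, it extends to connected unions of at most $4^d$ dyadic cubes of side $\ell$. Meyer's norm is
\[
\|r\|_G=\sup\{\ip ru:\TV(u)\le1\}=\min\{\|q\|_\infty:\nabla^{\mathsf T}q=r\}.
\]
It is finite exactly when $\bar r=0$.

An image $x$ solves \eqref{eq:P} if and only if
\begin{equation}\label{eq:opt}
A^{\mathsf T}(z-Ax)\in\partial\TV_\Lambda(x)=\{\nabla^{\mathsf T}q:\ |q_e|\le\Lambda_e,\ q_e\nabla x(e)=\Lambda_e|\nabla x(e)|\ \text{ for all }e\}.
\end{equation}
The map $S$ is nonexpansive in $z$ and continuous in $\Lambda$. Truncation shows that $\min z\le S(z,\Lambda)\le\max z$.

\subsection{Optimality Conditions for a Free Parameter-Map}

Let $K(x)$ be the cone of images that are ordered like $x$ along every edge:
\[
K(x)=\{u:\ \nabla u(e)\nabla x(e)\ge0\text{ for all }e,\ \text{ and }\nabla u(e)=0\text{ whenever }\nabla x(e)=0\}.
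\]
The following facts are standard convex analysis. Part (ii) is the usual argument with a source condition \cite{BurgerOsher}. The operator $A$ may take values in any real Hilbert space.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] There is a map $\Lambda$ with $r\in\partial\TV_\Lambda(x)$ if and only if $\ip ru\ge0$ for all $u\in K(x)$.
\item[(ii)] If $A^{\mathsf T}(z-Ag)\in\partial\TV_\Lambda(y)$, then every solution $x$ of \eqref{eq:P} satisfies
\[\|A(x-g)\|_2^2+\|A(x-y)\|_2^2\le\|A(g-y)\|_2^2 .\]
\item[(iii)] Let $\mathcal E_0$ be a set of edges, let $A$ be injective on $W=\{u:\nabla u=0\text{ on }\mathcal E_0\}$, and fix $\Lambda$ outside $\mathcal E_0$. If $\Lambda$ is large enough on $\mathcal E_0$, then \eqref{eq:P} has a unique solution, namely the minimizer over $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Taking $\Lambda=|q|$ in \eqref{eq:opt}, we see that the union of the subdifferentials is the finitely generated cone $\{\nabla^{\mathsf T}q:q_e\nabla x(e)\ge0\text{ for all }e\}$. Its dual cone is $K(x)$, so Farkas' lemma applies.

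(ii) Monotonicity of $\partial\TV_\Lambda$ gives $\ip{A(g-x)}{A(x-y)}\ge0$, which is the claim.

(iii) Let $J$ be the objective without the terms from $\mathcal E_0$, and let $x$ be its unique minimizer over $W$. There is a Lagrange multiplier $q$, supported on $\mathcal E_0$, with $J(y)\ge J(x)+\ip q{\nabla y}$ for all $y$. It suffices to take $\Lambda_e>|q_e|$ on $\mathcal E_0$.
\end{proof}

\subsection{Related Literature on Weighted Total Variation}

Spatially varying models are surveyed in \cite{Pragliola}. Their structural theory describes the solution for a given weight. For denoising in the continuum, jumps can occur only where the data or the gradient of a sufficiently regular weight jump \cite{CCN,Jalalzai}. The closest predecessor of the present work is \cite{HPR}. It shows in one dimension that vanishing weights can recover noisy piecewise constant signals exactly, and that no weight increases the total variation of the data. Weights derived from a first reconstruction are studied in \cite{Rinaldo,Morotti}, and weights derived from the operator in \cite{BEN}.

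On the statistical side, scalar TV in the plane is minimax up to logarithms on H\"older classes with $s\le1$ \cite{HR}. Recent pointwise descriptions and sharp risk bounds for a given regularization parameter appear in \cite{CG,Zhang}. To our knowledge, neither the set of solutions over all maps nor the best risk of data-adaptive maps has been determined for $d\ge2$.

Some of our tools have well-known origins. The relation between Haar coefficients and TV goes back to \cite{CDPX}, and sharper bounds on the Meyer norm of white noise than the one we need are contained in \cite{HR}. We count chains of bad cubes as in continuum percolation \cite{MR}. Our lower bound for ramps resembles the antichain argument for isotonic regression in \cite{Han}. That thin, strongly coupled fibres create nonlocal interactions is known from homogenization \cite{CES}.

\section{Proposed Parameter-Map Construction}\label{sec:constr}

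The construction has two parts. We first partition the grid into cells that depend on the data. We then find a map whose solution takes prescribed values on these cells.

\subsection{Obtaining the Cells from the Data}

A \emph{scale} is a power of two $a$ with $8\le a\le N/4$. For a dyadic cube $Q$ of side $a$ and an image $r$, put
\[
\kappa_Q(r)=\frac12\min_{1\le m\le d}\ \sum_{i\in Q,\ i_m\equiv1\ (\mathrm{mod}\ 8)}|r(i+4e_m)-r(i)| .
\]
We call $r$ \emph{$\rho$-rough at scale $a$} if $\kappa_Q(r)\ge\rho a^d$ for all such $Q$. Noisy data will have this property with $\rho$ proportional to $\sigma$.

The dyadic cubes of side $4a$ are called \emph{blocks}. Each consists of $4^d$ cubes of side $a$, which we index by $\{0,1,2,3\}^d$. The \emph{gate} between neighboring blocks $B$ and $B'=B+4ae_k$ is the cube $Q\subset B$ with index $3e_k$. The \emph{body} of a block is what remains after removing its gates. It is connected, because lowering an index entry from $3$ to $2$ never leads to a gate. The cubes $Q-ae_k$ and $Q+ae_k$ lie in the bodies of $B$ and $B'$, respectively.

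Let $\psi_B$ equal $1$ on the body of $B$, $1/2$ on the gates between $B$ and its neighbors, and $0$ elsewhere. Then $\sum_B\psi_B=1$, and $\psi_B$ is supported in a cube of side $5a$. Algorithm \ref{alg} divides each gate between its two blocks. Step 1 is where $d\ge2$ is needed.

\begin{algorithm}[h]
\caption{Partition into cells}\label{alg}
\textbf{Input:} a scale $a$, an image $r$, and a number $h_B$ for each block $B$.\\
For each gate $Q$, between blocks that are neighbors in direction $k$:
\begin{enumerate}
\item Choose a direction $m\ne k$. Let $X$ consist of the pixels $i\in Q$ with $i_m\equiv0,3,4$, and $Y$ of those with $i_m\equiv2,6,7\pmod 8$. The other pixels are \emph{free}. They form pairs $(i,i+4e_m)$ with $i_m\equiv1$.
\item Let $Q^+$ consist of whichever of $X,Y$ has the larger sum of $r$, together with the pixel with the larger value of $r$ from each pair. Put $Q^-=Q\setminus Q^+$.
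\item Name the two blocks $B^+,B^-$ so that $h_{B^+}\ge h_{B^-}$. Assign $Q^\pm$ to $B^\pm$.
\end{enumerate}
Ties are broken by a fixed rule.\\
\textbf{Output:} the cells $V_B$, each formed by the body of $B$ and the sets assigned to $B$.
\end{algorithm}

For a vector $u=(u_B)$ and a gate $Q$ we write
\[
Eu=\sum_Bu_B\one_{V_B},\qquad\Psi u=\sum_Bu_B\psi_B,\qquad\delta_Qu=u_{B^+}-u_{B^-}.
\]

\begin{proposition}\label{prop:cells}
The output of Algorithm \ref{alg} has the following properties, where the sums run over all gates and $C_0=4^{d-1}+d$.
\begin{enumerate}
\item[(i)] Each cell is connected, $|V_B|=\ip{\psi_B}{\one}$, and \eqref{eq:poinc} holds on $V_B$ with $\ell=a$.
\item[(ii)] Every element of $K(Eh)$ has the form $Eu$, with $\delta_Qu\ge0$ for all $Q$ and $\delta_Qu=0$ whenever $\delta_Qh=0$.
\item[(iii)] $\TV(\Psi u)\le C_0a^{d-1}\sum_Q|\delta_Qu|$ for all $u$.
\item[(iv)] There are numbers $\gamma_Q$ with $\kappa_Q(r)\le\gamma_Q\le\frac14a^d\osc r$ such that, for all $u$,
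\begin{equation}\label{eq:gain}
\ip r{Eu}=\ip r{\Psi u}+\sum_Q\gamma_Q\,\delta_Qu .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $|Q^\pm|=a^d/2$, which gives the volume. The sets $X$ and $Y$ are unions of lines in direction $k$. From a pixel of $V_B$ in one of them, $a$ steps along its line therefore lead into the body of $B$ without leaving $V_B$. A free pixel has one neighbor in $X$ and one in $Y$, so it reaches such a line of its own cell in one step. Hence $V_B$ is connected. Each edge lies on at most $Ca$ of these paths, and each pixel is the endpoint of at most $C$ of them. Thus, for every image $v$ and every $t$,
\[
\|v-t\|_{\ell^1(V_B)}\le C\|v-t\|_{\ell^1(\text{body of }B)}+Ca\,\TV(v;V_B),
\]
and it remains to apply \eqref{eq:poinc} to the body.

(ii) This holds because the cells are connected and the cells of neighboring blocks touch in their gate.

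(iii) The image $\sum_Bu_B\one_B$ has total variation $(4a)^{d-1}\sum_Q|\delta_Qu|$. It differs from $\Psi u$ by a sum of terms $\pm\frac12(\delta_Qu)\one_Q$, and $\TV(\one_Q)\le2da^{d-1}$.

(iv) The image $Eu-\Psi u$ equals $\pm\frac12\delta_Qu$ on $Q^\pm$ and vanishes outside the gates. So \eqref{eq:gain} holds with $\gamma_Q=\frac12(\sum_{Q^+}r-\sum_{Q^-}r)$. The bounds follow from Step 2 and $|Q^\pm|=a^d/2$.
\end{proof}

For rough $r$, the gain in \eqref{eq:gain} is proportional to the volume $a^d$ of a gate. The possible loss from $\ip r{\Psi u}$ is, by (iii), proportional only to its surface $a^{d-1}$.

\subsection{Obtaining the Parameter-Map}

A \emph{local average at scale $a$} is a doubly stochastic matrix $P$ with $P_{ij}\le a^{-d}$, and with $P_{ij}=0$ for $|i-j|_\infty\ge5a$. By Jensen's inequality, $\|Pg\|_n\le\|g\|_n$ and
\begin{equation}\label{eq:omega}
\|Pg-g\|_n\le\omega_a(g):=\Big(\frac1{na^d}\sum_{|i-j|_\infty<5a}|g(i)-g(j)|^2\Big)^{1/2}.
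\end{equation}
If $g$ samples a Lipschitz function on the unit cube, then $\omega_a(g)=O(a/N)$.

\begin{theorem}\label{thm:det}
Let $z$ be $\rho$-rough at scale $a$, and let $g$ be any image with $\|z-g\|_G\le\rho a/C_0$. Then there are a local average $P$ at scale $a$ and a parameter-map $\Lambda$ such that
\[
S(z,\Lambda)=Pg\qquad\text{and}\qquad\|\Lambda\|_\infty\le Ca\osc z .
\]
\end{theorem}

\begin{proof}
Run Algorithm \ref{alg} with $r=z$ and
\begin{equation}\label{eq:h}
h_B=\ip g{\psi_B}/\ip{\psi_B}{\one},
\end{equation}
and put $x=Eh$. Then $x=Pg$, where $P_{ij}=\psi_B(j)/|V_B|$ for $i\in V_B$. The rows of $P$ sum to one by Proposition \ref{prop:cells}(i), and the columns because $\sum_B\psi_B=1$. Since $|V_B|\ge a^d$ and $V_B$ lies in the support of $\psi_B$, the matrix $P$ is a local average.

For every $u$ we have $\ip x{Eu}=\sum_B|V_B|h_Bu_B=\ip g{\Psi u}$. Proposition \ref{prop:cells}(iii) gives $|\ip{z-g}{\Psi u}|\le\rho a^d\sum_Q|\delta_Qu|$. By the Hahn--Banach theorem, $\ip{z-g}{\Psi u}=\sum_Qt_Q\delta_Qu$ with numbers $|t_Q|\le\rho a^d\le\gamma_Q$ that do not depend on $u$. Together with \eqref{eq:gain} this yields
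\begin{equation}\label{eq:flux}
\ip{z-x}{Eu}=\sum_Q(\gamma_Q+t_Q)\,\delta_Qu,\qquad0\le\gamma_Q+t_Q\le\tfrac12a^d\osc z .
\end{equation}
By Proposition \ref{prop:cells}(ii) and Lemma \ref{lem:basic}(i), $x=S(z,\Lambda)$ for some $\Lambda$. In particular $\|z-x\|_\infty\le\osc z$.

It remains to choose $\Lambda$ with the stated bound. A gate $Q$ has $a^d/4$ free pixels, and each has exactly one edge in direction $m$ that joins $Q^+$ to $Q^-$. Distribute $\gamma_Q+t_Q$ evenly over these edges. With the appropriate signs this defines $q'$ such that
\[
\ip{q'}{\nabla Eu}=\sum_Q(\gamma_Q+t_Q)\delta_Qu,\qquad q'_e\nabla x(e)\ge0,\qquad\|q'\|_\infty\le2\osc z .
\]
By \eqref{eq:flux}, $w=z-x-\nabla^{\mathsf T}q'$ has sum zero on each cell, and $\|w\|_\infty\le C\osc z$. The Poincar\'e inequality on the cells gives $|\ip wv|\le Ca\osc z\sum_B\TV(v;V_B)$ for all $v$. Hence $w=\nabla^{\mathsf T}q''$ for some $q''$ that is supported on edges inside cells and satisfies $\|q''\|_\infty\le Ca\osc z$. Since $\nabla x=0$ on those edges, \eqref{eq:opt} holds with $q=q'+q''$ and $\Lambda=|q|$.
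\end{proof}

\begin{remark}
Once $x$ is known, a suitable $q$ is found by linear programming. The resulting map vanishes on some edges. Strictly positive maps, as used in \cite{Kofler}, give the same image up to an arbitrarily small error, by continuity.
\end{remark}

\section{Risk Analysis of Data-Adaptive Parameter-Maps}\label{sec:risk}

Throughout this section $z=f+\sigma\xi$ with a deterministic $f$, and $N$ is large. Since $S$ preserves the mean, the natural target is $f'=f+\sigma\bar\xi$. We denote by $a_n$ the smallest power of two above $C_1(\log n)^{3/2}$, where $C_1=C_1(d)$ is sufficiently large.

For a dyadic cube $Q$ of side $\ell\ge2$, let $\Delta_Q$ be the Haar projection onto the images that vanish outside $Q$, have mean zero and are constant on each of its $2^d$ children. Then $r-\bar r=\sum_Q\Delta_Qr$. From $\|\Delta_Qr\|_\infty\le C\ell^{-d/2}\|\Delta_Qr\|_2$ and \eqref{eq:poinc} we get
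\begin{equation}\label{eq:haar}
|\ip{\Delta_Qr}u|\le C\ell^{1-d/2}\|\Delta_Qr\|_2\,\TV(u;Q).
\end{equation}

\begin{lemma}\label{lem:noise}
Let $v$ be an image and let $L$ be a matrix with $n$ rows and $\|L\|\le1$.
\begin{enumerate}
\item[(i)] If $\|L^{\mathsf T}(\one_{\{i\}}-\one_{\{i+4e_m\}})\|_2\ge\theta$ for all pairs of pixels $i$ and $i+4e_m$, then for every dyadic cube $Q$ of side $a\ge8$,
\[\mathbb P\big(\kappa_Q(v+L\xi)<\theta a^d/40\big)\le d\,e^{-c\theta^2a^d}.\]
\item[(ii)] With probability at least $1-n^{-5}$, $\|L\xi-\overline{L\xi}\|_G\le C(\log n)^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For each $m$, the sum defining $\kappa_Q$ has $a^d/8$ terms, each with expectation at least $\theta\sqrt{2/\pi}$. Half of this sum thus has expectation at least $\theta a^d/21$. It is a Lipschitz function of $\xi$ with constant at most $a^{d/2}$, so Gaussian concentration applies.

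(ii) There are fewer than $n$ dyadic cubes of side at least two. With the stated probability, $\|\Delta_QL\xi\|_2\le C\sqrt{\log n}$ for all of them. Now sum \eqref{eq:haar} over the disjoint cubes of each side, and then over the $\log_2N$ possible sides.
\end{proof}

We can now prove \eqref{eq:main}.

\begin{theorem}[Universality]\label{thm:univ}
Let $c_0=1/(40C_0)$. For every $f$, the following holds with probability at least $1-n^{-4}$.
\begin{enumerate}
\item[(i)] For every scale $a\ge a_n$ and every image $g$ with $\|z-g\|_G\le c_0\sigma a$, there are a local average $P$ at scale $a$ and a map $\Lambda$ with $S(z,\Lambda)=Pg$ and $\|\Lambda\|_\infty\le Ca\osc z$.
\item[(ii)] $\|z-f'\|_G\le c_0\sigma a_n/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:noise} with $v=f/\sigma$, $L=I$ and $\theta=1$. Outside an event of probability at most $dn\,e^{-ca_n^d}\le n^{-5}$, the data are $(\sigma/40)$-rough at every scale $a\ge a_n$. Then Theorem \ref{thm:det} gives (i). Part (ii) is Lemma \ref{lem:noise}(ii), for $C_1$ large.
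\end{proof}

The image $g$ may depend on the noise in any way. In particular it may come from another method.

\begin{corollary}[Matching an arbitrary denoiser]\label{cor:emul}
For every Borel map $D:\R^n\to\R^n$ there is a Borel rule $z\mapsto\Lambda_D(z)$, depending only on $D$ and $\sigma$, such that for every $f$, with probability at least $1-n^{-4}$,
\[
\|S(z,\Lambda_D(z))-f\|_n\le\|D(z)-f\|_n+\omega_{a_n}(f)+\sigma|\bar\xi| .
\]
\end{corollary}

\begin{proof}
Let $g$ be the Euclidean projection of $D(z)$ onto the polytope $\mathcal G=\{y:\|z-y\|_G\le c_0\sigma a_n\}$. If $z$ is $(\sigma/40)$-rough at scale $a_n$, let $\Lambda_D(z)$ be the map of Theorem \ref{thm:det}. It is Borel if $t$ and $q''$ in that proof are chosen with least Euclidean norm. Otherwise put $\Lambda_D(z)=0$.

On the event in the proof of Theorem \ref{thm:univ}, the data are rough and $f'\in\mathcal G$. The image $f'$ is the projection of $f$ onto the hyperplane $\{y:\bar y=\bar z\}$, which contains $\mathcal G$. It is therefore also the projection of $f$ onto $\mathcal G$, and so $\|g-f'\|_n\le\|D(z)-f\|_n$. The claim follows from $Pg-f=P(g-f')+(Pf-f)+\sigma\bar\xi$ and \eqref{eq:omega}.
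\end{proof}

To obtain exact rates we must remove the logarithm for $d\ge3$, and show that an error of the size of a one-pixel shift is unavoidable. Both statements concern
\[
e_{\mathrm P}(f,z)=\inf_\Lambda\|S(z,\Lambda)-f\|_n ,
\]
the error of the PSNR-optimal map $\Lambda_{\mathrm P}$ of \cite{Kofler}, which has access to the ground truth.

\begin{proposition}\label{prop:oracle}
\begin{enumerate}
\item[(i)] If $d\ge3$ and $\|\nabla f\|_\infty\le\eta$, then $\Ex\,e_{\mathrm P}(f,z)^2\le C\eta^2+\sigma^2/n$.
\item[(ii)] Let $d\ge2$ and $f(i)=\eta\,(i_1+\dots+i_d)$ with $0<\eta\le1/N$. Then $\Ex\,e_{\mathrm P}(f,z)^2\ge c\eta^2$, where $c$ depends on $d$ and $\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We use a large constant scale $a=a(d)$ and merge blocks where the noise is atypical. Call a dyadic cube $Q$ of side $\ell\ge a$ \emph{bad} if
\[
\ell=a\ \text{ and }\ \kappa_Q(\xi)<a^d/40,\qquad\text{or}\qquad\ell>a\ \text{ and }\ \|\Delta_Q\xi\|_2>\ell^{1/4}.
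\]
These events depend on the projections of $\xi$ onto mutually orthogonal subspaces, so they are independent. Each has probability at most $Ce^{-c\sqrt\ell}$. Say that $Q$ \emph{covers} a block $B$ if $\psi_B$ does not vanish identically on $Q$. For every bad cube, merge the blocks it covers, and call the resulting classes \emph{clusters}. The blocks covered by a cube are those that meet it and some of their neighbors. Hence each cluster is connected through neighboring blocks.

Choose one pixel in each cluster, and let $h_B$ be the value of $f$ at the pixel chosen for the cluster of $B$. Run Algorithm \ref{alg} with $r=\xi-\bar\xi$. Let $Eu\in K(Eh)$. By Proposition \ref{prop:cells}(ii), $u$ is constant on clusters. Thus $\Psi u$ is constant on every bad cube, and $\delta_Qu=0$ at every bad gate. Also, $\Psi u$ is constant on every dyadic cube of side $a$. Only the good cubes of side $\ell>a$ therefore contribute to $\ip r{\Psi u}=\sum_Q\ip{\Delta_Q\xi}{\Psi u}$. Since $d\ge3$, \eqref{eq:haar} gives
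\[
|\ip r{\Psi u}|\le C\sum_{\ell\text{ dyadic}}\ell^{5/4-d/2}\,\TV(\Psi u)\le Ca^{d-1}\sum_Q\delta_Qu .
\]
By \eqref{eq:gain}, $\ip r{Eu}\ge(a^d/40-Ca^{d-1})\sum_Q\delta_Qu\ge0$ if $a$ is large. Lemma \ref{lem:basic}(i) provides a map with $z-f'=\sigma r\in\partial\TV_\Lambda(Eh+\sigma\bar\xi)$. By Lemma \ref{lem:basic}(ii), and because $S(z,\Lambda)-f'$ has mean zero,
\[
e_{\mathrm P}(f,z)^2\le\|Eh-f\|_n^2+\sigma^2\bar\xi^2\le\frac{C\eta^2}n\sum_B|V_B|\,d_B^2+\sigma^2\bar\xi^2 .
\]
Here $d_B$ is the diameter, in pixels, of the cluster of $B$. The volumes $|V_B|$ are deterministic, so it remains to bound $\Ex\,d_B^2$.

Any other block of this cluster is linked to $B$ by a chain of distinct bad cubes $Q_1,\dots,Q_k$, in which $Q_1$ covers $B$ and consecutive cubes cover a common block. If the sides are $\ell_1,\dots,\ell_k$, its distance from $B$ is at most $C\sum_j\ell_j\le C\prod_j\ell_j$. For prescribed sides there are at most $C$ choices of $Q_1$, and at most $C\ell_j^d$ choices of $Q_{j+1}$ given $Q_j$. Summing over all chains and using independence,
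\[
\Ex\,d_B^2\le Ca^2+C\sum_{k\ge1}\Big(\sum_{\ell\ge a}C\ell^{d+2}e^{-c\sqrt\ell}\Big)^k .
\]
For $a$ large the inner sum is at most $1/2$, which proves (i).

(ii) The event $\{\ip\xi f\le0,\ \|\xi\|_n\le2,\ \|\xi\|_1\ge n/2\}$ has probability tending to $1/2$. On this event, suppose that $x=S(z,\Lambda)=f+v$ with $\|v\|_n\le\varepsilon\eta$ and $\varepsilon\le1$. Let $U$ be the set of pixels such that $|v|\le\eta/4$ at the pixel and at all its neighbors. Then $|\I\setminus U|\le C\varepsilon^2n$, so $\sum_U|\xi|\ge(1/2-C\varepsilon)n$. On every edge that meets $U$ we have $\nabla x\ge\eta/2$. Consequently $u=x-\frac\eta4\sign(\xi)\one_U$ belongs to $K(x)$, and $\|u\|_n\le C$. Lemma \ref{lem:basic}(i) gives
\[
0\le\ip{\sigma\xi-v}u=\sigma\ip\xi f+\sigma\ip\xi v-\frac{\sigma\eta}4\sum_U|\xi|-\ip vu\le n\eta\Big(C(1+\sigma)\varepsilon-\frac\sigma8\Big).
\]
Thus $\varepsilon\ge c\sigma/(1+\sigma)$, whatever $\Lambda$ is.
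\end{proof}

Let $\mathcal H^s$ consist of the images $f(i)=\varphi(i/N)$ with $\varphi$ in the unit ball of the H\"older space $C^s([0,1]^d)$. For an estimator $D$ put $R(D)=\sup_{f\in\mathcal H^s}\Ex\|D(z)-f\|_n^2$. We compare three infima of $R(D)$:
\begin{itemize}
\item $R_*$, over all Borel estimators;
\item $R_{\mathrm{ad}}$, over the estimators $S(z,\Lambda(z))$ with a Borel rule $\Lambda(\cdot)$;
\item $R_{\mathrm{fix}}$, over the estimators $S(z,\Lambda)$ with $\Lambda$ independent of $z$.
\end{itemize}
It is classical that $R_*\asymp n^{-2s/(2s+d)}$ for fixed $s$, $d$ and $\sigma$, see \cite{Stone,KT}.

\begin{theorem}[Rates]\label{thm:rates}
Fix $d\ge2$ and $s,\sigma>0$. As $N\to\infty$, with constants depending on $d,s,\sigma$:
\begin{enumerate}
\item[(i)] $R_{\mathrm{ad}}/R_*\to1$ if $(d-2)s<d$, in particular for every $s$ if $d=2$;
\item[(ii)] $R_{\mathrm{ad}}\asymp n^{-2s/(2s+d)}+n^{-2/d}$;
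\item[(iii)] $R_{\mathrm{fix}}\ge c\,n^{-4/(d+5)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $b\in(0,1]$ such that the ramps $f_\theta(i)=\theta\cdot i/N$, $\theta\in[b/2,b]^d$, belong to $\mathcal H^s$.

(i) On $\mathcal H^s$ we have $\omega_a(f)\le C(a/N)^{\min(s,1)}$. Since $\|S(z,\Lambda)\|_n\le\|z\|_n$, the exceptional event of Corollary \ref{cor:emul} contributes $O(n^{-2})$ to the risk. Hence
\[
\sqrt{R_*}\le\sqrt{R_{\mathrm{ad}}}\le\sqrt{R_*}+C(a_n/N)^{\min(s,1)}+Cn^{-1/2}.
\]
Now $\sqrt{R_*}\asymp N^{-sd/(2s+d)}$, and the hypothesis gives $sd/(2s+d)<\min(s,1)$.

(ii) If $(d-2)s<d$, the claim follows from (i). Otherwise $d\ge3$ and $s>1$. The lower bound follows from $R_{\mathrm{ad}}\ge R_*$ and Proposition \ref{prop:oracle}(ii) with $\eta=b/N$. For the upper bound take $D$ with $R(D)\le2R_*$. In a fixed enumeration of the rational maps, let $\Lambda(z)$ be the first that minimizes $\|S(z,\Lambda)-D(z)\|_n$ up to $1/N$. Then
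\[
\|S(z,\Lambda(z))-f\|_n\le2\|D(z)-f\|_n+e_{\mathrm P}(f,z)+1/N ,
\]
and Proposition \ref{prop:oracle}(i) applies with $\eta=C/N$.

(iii) Fix $\Lambda$ and let $\varepsilon^2$ be its risk. We may assume $\varepsilon\le1$, and $\varepsilon\ge c/N$ by (ii). Let $\Pi(z)$ be the orthogonal projection that averages over the connected regions on which $x=S(z,\Lambda)$ is constant. By \eqref{eq:opt}, $x=\Pi z-\Pi\nabla^{\mathsf T}(\Lambda\sign\nabla x)$. There are finitely many sign patterns, so $\Pi(z)$ is the Jacobian of the Lipschitz map $S(\cdot,\Lambda)$ almost everywhere. The matrix $J_\theta=\Ex\,\Pi(f_\theta+\sigma\xi)$ is symmetric and stochastic. We derive three bounds for it.

First, Gaussian integration by parts gives $\Ex[(x(i)-f_\theta(i))\xi(j)]=\sigma J_\theta(i,j)$. By Bessel's inequality,
\begin{equation}\label{eq:frob}
\sigma^2\sum_{i,j}J_\theta(i,j)^2\le n\varepsilon^2 .
\end{equation}
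Second, $(I-\Pi)f_\theta=(I-\Pi)(f_\theta-x)$, so
\[
\frac1{2n}\sum_{i,j}J_\theta(i,j)\Big(\frac{\theta\cdot(i-j)}N\Big)^2=\Ex\|(I-\Pi)f_\theta\|_n^2\le\varepsilon^2 .
\]
Third, put $t_k(i)=i_k/N$. Then $(I-J_\theta)t_k=\partial_{\theta_k}(f_\theta-\Ex x)$, and $\|f_\theta-\Ex x\|_n\le\varepsilon$ for all $\theta$. Let $\bar J$ be the average of $J_\theta$ over $[b/2,b]^d$. Integration in $\theta_k$ gives $\|(I-\bar J)t_k\|_n\le4\varepsilon/b$, whence
\[
\frac1{2n}\sum_{i,j}\bar J(i,j)\frac{|i-j|^2}{N^2}=\frac1n\sum_k\ip{t_k}{(I-\bar J)t_k}\le C\varepsilon .
\]
By Markov's inequality there is a $\theta$ for which the pairs with $|\theta\cdot(i-j)|\le CN\varepsilon$ and $|i-j|\le CN\sqrt\varepsilon$ carry at least half of the total mass $n$ of $J_\theta$. Since $N\varepsilon\ge c$, there are at most $Cn^2\varepsilon^{(d+1)/2}$ such pairs. The Cauchy--Schwarz inequality and \eqref{eq:frob} give $n\varepsilon^2\ge c\,\varepsilon^{-(d+1)/2}$, which is the claim.
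\end{proof}

\begin{remark}
Data-adaptive maps thus beat all fixed maps by a power of $n$ when $d=2$ and $s>4/3$, and when $d=3$ and $s>3/2$. By dominated convergence, $R_{\mathrm{ad}}$ is unchanged if the rule is restricted to a class of networks that can approximate every nonnegative Borel map almost everywhere.
\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Artefacts in Image Denoising}

We keep the setting of Section \ref{sec:risk} and ask which patterns a map can add to the true image.

\begin{corollary}\label{cor:noise}
\begin{enumerate}
\item[(i)] On the event of Theorem \ref{thm:univ}, let $w$ be any image of mean zero, supported in a cube of side $\ell$, with $\|w\|_\infty\le\alpha\sigma$. For every scale $a\ge\max(a_n,C\alpha\ell)$ there are a map $\Lambda$ and a local average $P$ at scale $a$ with $S(z,\Lambda)=P(f'+w)$.
\item[(ii)] Let $f=0$. Let $\varphi$ be a nonconstant Lipschitz function on $[0,1]^d$, and let $w$ be the image $\alpha\sigma\varphi(\cdot/N)$ minus its mean. There are $\alpha_0,c,C>0$, depending only on $\varphi$ and $d$, such that for each $\alpha\in(0,\alpha_0]$, with probability tending to one,
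\[
c\,\alpha\le\inf_\Lambda\frac{\|S(\sigma\xi,\Lambda)-w\|_n}{\|w\|_n}\le C\alpha .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:poinc}, $\|w\|_G\le C\alpha\sigma\ell$, so Theorem \ref{thm:univ} applies to $g=f'+w$. This proves (i).

In (ii) we have $\|w\|_n\asymp\alpha\sigma$. Part (i) with $a\asymp\alpha N$ gives an error of at most $\omega_a(w)+\sigma|\bar\xi|\le C\alpha^2\sigma+\sigma|\bar\xi|$. Conversely, every solution $x$ lies in $K(x)$, so $\ip{\sigma\xi-x}x\ge0$. If $\|x-w\|_n\le\|w\|_n/2$, then
\[
\tfrac14\|w\|_n^2\le\|x\|_n^2\le\tfrac\sigma n\ip\xi w+\sigma\|\xi\|_n\|x-w\|_n .
\]
Since $\ip\xi w/n\to0$ and $\|\xi\|_n\to1$ in probability, the lower bound follows.
\end{proof}

Noise alone has averages of order $\sigma\ell^{-d/2}$ on a cube of side $\ell$. The contrast of these artefacts does not decay with $\ell$ at all. Part (ii) also shows that the relation between $a$ and $\|z-g\|_G/\sigma$ in Theorem \ref{thm:univ} cannot be improved in general by more than a constant. Bounds on the map limit such artefacts.

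\begin{proposition}\label{prop:safe}
Suppose that $\sigma\|\xi-\bar\xi\|_G\le\Lambda_e\le\beta$ for all $e$. Let $x=S(z,\Lambda)$ and let $U$ be a connected component of $\{x>t\}$. Then for every image $\chi\ge0$,
\[
\sum_{i\in U}\chi(i)\,(x(i)-f'(i))\le2\beta\,\TV(\chi;U).
\]
\end{proposition}

\begin{proof}
Write $z-x=\nabla^{\mathsf T}q$ as in \eqref{eq:opt}, and $z-f'=\nabla^{\mathsf T}p$ with $|p|\le\Lambda$. Then $\ip{f'-x}{\chi\one_U}=\ip{q-p}{\nabla(\chi\one_U)}$. On an edge leaving $U$, both factors vanish or have the sign of $\nabla x$. On an edge inside $U$ we have $|q-p|\le2\beta$.
\end{proof}

By Lemma \ref{lem:noise}, a floor $\Lambda\ge C\sigma(\log n)^{3/2}$ ensures the lower bound with high probability, however $\Lambda$ depends on $z$. The choice $\chi=1$ shows that no such component is then brighter on average than $f'$. Next suppose that $f'\le t$ within graph distance $\ell$ of a set $Z$, and take $\chi=(1-\operatorname{dist}(\cdot,Z)/\ell)_+$. A false lesion of mass $m=\sum_Z(x-t)_+$ then forces $x>t$ on at least $m\ell/(4d\beta)$ further pixels within that distance.

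\subsection{Undersampled MR Image Reconstruction}

\subsubsection{Problem Formulation}
We return to \eqref{eq:data}. Let $F_\nu$ be the orthogonal projection onto the discrete Fourier frequencies $|k|_\infty\le\nu N$.

\begin{assumption}\label{ass}
We have $\|A\|\le1$, and there is a fixed $\nu\in(0,1/8)$ with $\|Au\|_2\ge\nu\|F_\nu u\|_2$ for all $u$.
\end{assumption}

This holds for Cartesian MRI of real-valued images with a fully sampled center of $k$-space. It also holds, after normalization, for injective operators with bounded condition number.

\subsubsection{Results}

\begin{proposition}
Let Assumption \ref{ass} hold and let $N$ be large. Fix $f$, $g$ and a scale
\[a\ge C_\nu\big((\log n)^{3/2}+\|A^{\mathsf T}A(f-g)\|_G/\sigma\big).\]
With probability at least $1-n^{-4}$ there is a map for which \eqref{eq:P} has a unique solution $x$, and
\[\|x-g\|_n\le C_\nu\big(\omega_a(g)+\sigma\sqrt{(\log n)/n}\big).\]
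\end{proposition}

\begin{proof}
Put $\tau=\ip\xi{A\one}/\|A\one\|_2^2$ and $g'=g+\sigma\tau$. As $\|A\one\|_2\ge\nu\sqrt n$, we have $|\tau|\le C_\nu\sqrt{(\log n)/n}$ with probability at least $1-n^{-5}$. Let $\Pi$ be the orthogonal projection onto $(A\one)^\perp$ and put $L=A^{\mathsf T}\Pi$. Then
\[
r:=A^{\mathsf T}(z-Ag')=A^{\mathsf T}A(f-g)+\sigma L\xi,\qquad\overline{L\xi}=0 .
\]
For $y=\one_{\{i\}}-\one_{\{i+4e_m\}}$ we have
\[
\|L^{\mathsf T}y\|_2^2=\min_t\|A(y-t)\|_2^2\ge\nu^2\|F_\nu y\|_2^2=\frac{4\nu^2}n\sum_{|k|_\infty\le\nu N}\sin^2\frac{4\pi k_m}N\ge c_\nu .
\]
By Lemma \ref{lem:noise}, outside an event of probability $2n^{-5}$, $r$ is $\rho$-rough at scale $a$ with $\rho=c_\nu\sigma$, and $\|r\|_G\le\rho a/C_0$. Run Algorithm \ref{alg} with this $r$ and with the values \eqref{eq:h} for $g'$, so that $Eh=Pg'$. Proposition \ref{prop:cells} gives $\ip r{Eu}\ge0$ on $K(Eh)$. Hence $r\in\partial\TV_\Lambda(Pg')$ for some $\Lambda$.

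We claim that $\|Av\|_2\ge c_\nu\|v\|_2$ for $v=Eu$. In the body of each block choose a cube of side $a$. Choose a tent function $0\le\phi_B\le1$ supported in its interior, with $\sum_i\phi_B(i)\ge ca^d$ and $|\nabla\phi_B|\le C/a$. Then $\phi=\sum_Bu_B\phi_B$ satisfies
\[
\ip v\phi\ge c\|v\|_2^2,\qquad\|\phi\|_2\le\|v\|_2,\qquad\|\phi-F_\nu\phi\|_2\le\frac C\nu\|\nabla\phi\|_2\le\frac C{\nu a}\|v\|_2 .
\]
Thus $\|F_\nu v\|_2\ge(c-C/(\nu a))\|v\|_2$, which proves the claim.

Now increase the weights inside the cells. This preserves $r\in\partial\TV_\Lambda(Pg')$. By Lemma \ref{lem:basic}(iii), the solution becomes unique and constant on cells. The claim and Lemma \ref{lem:basic}(ii) give $\|x-Pg'\|_2\le C_\nu\|g-Pg\|_2$, and \eqref{eq:omega} finishes the proof.
\end{proof}

\subsection{Ill-Posed Problems at High Resolution}

\subsubsection{Problem Formulation}
Let $\Omega=(0,1)^d$, let $A$ be a bounded linear operator from $L^2(\Omega)$ to a real Hilbert space $H$, and let $z\in H$ be arbitrary. We identify images with functions that are constant on the pixels of side $1/N$. Let $\mathcal S_N(z)$ be the set of images that are the unique solution of \eqref{eq:P} for some $\Lambda$. Define
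\[
\mathcal C(z)=\{g\in L^2(\Omega):\ \ip{z-Ag}{A\phi(g)}\ge0\ \text{ for all nondecreasing Lipschitz }\phi:\R\to\R\}.
\]
This set is closed. It consists of those $g$ for which no contrast reduction $g-t\phi(g)$, $t>0$, fits the data better. Call $g$ \emph{identifiable} if $A$ is injective on the closed subspace $W_g\subset L^2(\Omega)$ of measurable functions of $g$. In words, the data determine the gray values once the level sets are known. For injective operators, such as the Radon transform, every $g$ is identifiable.

\subsubsection{Results}

\begin{theorem}\label{thm:limit}
Every element of $\mathcal S_N(z)$ is identifiable and belongs to $\mathcal C(z)$. Conversely, $\operatorname{dist}_{L^2}(g,\mathcal S_N(z))\to0$ as $N\to\infty$ for every identifiable $g\in\mathcal C(z)$. In particular, if $A$ is injective, the limits of sequences $x_N\in\mathcal S_N(z)$ are exactly the elements of $\mathcal C(z)$.
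\end{theorem}

\begin{proof}
Let $x\in\mathcal S_N(z)$. For nondecreasing $\phi$ we have $\phi(x)\in K(x)$, so $x\in\mathcal C(z)$ by Lemma \ref{lem:basic}(i). If $v\in W_x$ and $Av=0$, the objective is affine along $x+tv$ for small $|t|$. It is therefore constant there, and uniqueness gives $v=0$.

For the converse, note that every $g\in\mathcal C(z)$ satisfies
\begin{equation}\label{eq:level}
\ip{z-Ag}{A\one}=0,\qquad\ip{z-Ag}{A\one_{\{g>t\}}}\ge0\quad\text{for all }t,
\end{equation}
by dominated convergence. If $g$ takes finitely many values, \eqref{eq:level} is equivalent to $g\in\mathcal C(z)$.

\emph{Step 1: reduction to finitely many values.} Let $g_k\to g$ in $L^2$, where $g_k$ is a nondecreasing step function of $g$ with finitely many thresholds $t_j$. Put $\varepsilon_k=\|A(g_k-g)\|+1/k$, and let $y_k$ minimize
\[
\|A(y-g)\|^2+\varepsilon_k\|y-\bar y\|^2\quad\text{over}\quad y=b_0+\sum_{j\ge1}b_j\one_{\{g>t_j\}},\quad b_0\in\R,\ b_j\ge0 .
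\]
A minimizer exists because $A\one\ne0$. Comparison with $g_k$ gives $Ay_k\to Ag$ and $\limsup\|y_k-\bar y_k\|\le\|g-\bar g\|$. Thus $(y_k)$ is bounded in $W_g$, and it converges weakly to $g$ by identifiability. The norm inequality makes the convergence strong.

Let $v$ be $\one$ or the indicator of a nontrivial superlevel set of $y_k$. Such a set equals $\{g>t_j\}$ for some $j$ with $b_j>0$. So $y_k$ can be varied in both directions $\pm v$, and
\[
\ip{A(g-y_k)}{Av}=\varepsilon_k\ip{y_k-\bar y_k}v\ge0 ,
\]
with equality for $v=\one$. Adding \eqref{eq:level} shows that $y_k\in\mathcal C(z)$. It is identifiable since $W_{y_k}\subset W_g$. We may therefore assume that $g=\sum_{j=0}^pv_j\one_{\Omega_j}$ with $v_0<\dots<v_p$ and $|\Omega_j|>0$.

\emph{Step 2: connecting the level sets.} We construct partitions of the grid into connected sets $\Omega_0^N,\dots,\Omega_p^N$ such that consecutive sets share an edge and $\one_{\Omega_j^N}\to\one_{\Omega_j}$ in $L^2$. By a diagonal argument, it suffices to achieve an error of measure $O(\delta)$ for each $\delta>0$ and all large $N$.

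Approximate the partition $(\Omega_j)$, up to measure $\delta$, by a labeling of the cubes of a fixed dyadic grid in which every label occurs at least twice. There is a simple arc in $\Omega$ that visits their centers in the order of the labels. Indeed, for $d\ge2$, a homeomorphism of $\Omega$ can send finitely many points of a segment to any prescribed distinct points. Let $G_j$ be the subarc from the first to the last center with label $j$, together with small closed cubes around these centers. Let $\Gamma_j$ be the subarc from the last center with label $j-1$ to the first with label $j$. If the added cubes are small enough, then any two of these compact connected sets are disjoint, except that $\Gamma_j$ meets $G_{j-1}$ and $G_j$. In each labeled cube, apply a radial homeomorphism that fixes the boundary and inflates the small cube to the fraction $1-\delta$ of the volume. This preserves the properties just listed.

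The closed pixels that meet a compact connected set form a connected subset of the grid. For large $N$, disjoint compact sets give disjoint sets of pixels. Give label $j$ to the pixels that meet $G_j$. Among the pixels that meet $\Gamma_j$, take a shortest path from those of $G_{j-1}$ to those of $G_j$, and give label $j$ to its interior. Finally, attach the unlabeled pixels one at a time to a labeled neighbor. This gives the required partition.

\emph{Step 3: the map.} Put $\mu_j=\ip{z-Ag}{A\one_{\{g\ge v_j\}}}\ge0$ for $1\le j\le p$. The strongly convex function
\begin{equation}\label{eq:chain}
w\mapsto\frac12\Big\|\sum_{j=0}^pw_jA\one_{\Omega_j}-z\Big\|^2+\sum_{j=1}^p\mu_j|w_j-w_{j-1}|
\end{equation}
is minimized by $(v_j)$, since its derivatives with respect to $w_0$ and the increments $w_j-w_{j-1}$ vanish there. Put the weight $\mu_j$ on one edge between $\Omega_{j-1}^N$ and $\Omega_j^N$, zero on all other edges between different sets, and large weights inside the sets. For large $N$, $A$ is injective on the span of the $\one_{\Omega_j^N}$. By Lemma \ref{lem:basic}(iii), the unique solution of \eqref{eq:P} is $\sum_jw_j^N\one_{\Omega_j^N}$, where $w^N$ minimizes \eqref{eq:chain} with $\Omega_j^N$ in place of $\Omega_j$. These convex functions converge locally uniformly to \eqref{eq:chain}, so $w_j^N\to v_j$.
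\end{proof}

\begin{remark}[False lesions from exact data]
Let $f$ be identifiable with finitely many gray values, and let $z=Af$. Overwrite $f$ on a set $Z$ with any pattern made of these gray values, and call the result $\tilde f$. If $|Z|$ is small, $\tilde f$ is identifiable. The least-squares fit $g$ to $z$ in $W_{\tilde f}$ belongs to $\mathcal C(z)$, because its residual is orthogonal to $AW_{\tilde f}$. As $|Z|\to0$, its gray values tend to those of $f$. By Theorem \ref{thm:limit}, a small lesion of any shape can therefore be inserted at any place, at nearly full contrast. Proposition \ref{prop:safe} shows, for denoising, that large weights are necessary for this.
\end{remark}

\subsection{Sharing the Map between the Spatial Directions}

The experiments of \cite{Kofler} use equal weights for the first two directions. So the two edges of the \emph{stencil} $\{i,i+e_1,i+e_2\}\cap\I$ share one weight. Such maps can simulate arbitrary maps on a coarser grid.

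\begin{proposition}
For $N\ge16$, the planar grid can be partitioned into tiles of $256$ pixels, one for each dyadic $16\times16$ square and within distance one of it, with the following properties. Each tile is connected by the edges of the stencils it contains. For any two neighboring squares, some stencil has one edge joining their tiles and its other edge inside a tile.
\end{proposition}

\begin{proof}
At each point where four squares meet, use coordinates in which the north-east square begins at $(0,0)$. Move
\begin{itemize}
\item $(-1,-1)$, $(0,-1)$ and $(0,7)$ to the north-west tile,
\item $(-4,0)$ to the south-west tile and $(3,0)$ to the south-east tile,
\item $(-1,3)$ and $(-1,4)$ to the north-east tile.
\end{itemize}
Each of the four tiles gains as many pixels as it loses.

Now consider the tile of the square $[0,15]^2$, using only stencils contained in it. Those at $[1,13]^2$ connect $[1,14]^2\setminus\{(14,14)\}$. Those at $(j,14)$ and $(14,j)$, $0\le j\le15$, attach $(14,14)$ and what is left of the top row and the right column. A remaining pixel of the bottom row or the left column is attached by its own stencil or by that of its predecessor along the side. The gained pixels are attached by the stencils at $(15,-1)$, $(15,7)$, $(12,15)$, $(3,15)$ and $(-1,3)$. Finally, the stencils at $(15,10)$ and $(8,15)$ provide the links to the east and to the north.
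\end{proof}

For $d>2$, take products of these tiles with intervals of length $16$. Let $T$ compute tile means and let $U$ extend a coarse image constantly on tiles. Given a coarse map $\Lambda'$, put the weights $16^d\Lambda'$ on one link for each pair of neighboring tiles, large weights on the stencils and remaining directions inside tiles, and zero elsewhere. By Lemma \ref{lem:basic}(iii),
\[
S(z,\Lambda)=U\,S(Tz,\Lambda').
\]
Moreover, $T\xi$ is white noise with standard deviation $4^{-d}$, and $\|Tr\|_G\le C\|r\|_G$ because $\TV(Uu)\le C\,\TV(u)$. For a coarse local average $P$ at scale $a$, the matrix $UPT$ is doubly stochastic, has entries at most $a^{-d}$ and has range $O(a)$.

Hence the existence statement of Theorem \ref{thm:univ}, Corollary \ref{cor:emul} and Theorem \ref{thm:rates} hold for shared maps as well, with other constants, including the one in the range of the average. The lower bounds carry over because the class of maps is smaller. Theorem \ref{thm:limit} also holds: carry out Step 2 on the coarse grid and replace squares by tiles, which changes the inflated cubes only in a vanishing boundary layer.

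\section{Conclusion}\label{sec:concl}

When the parameter-map may depend freely on noisy data, weighted TV-denoising enforces consistency in Meyer's norm and essentially nothing else above a polylogarithmic scale. This makes the architecture of \cite{Kofler} asymptotically as accurate as any estimator on smooth planar images, and polynomially better than any fixed map once $s>4/3$. For the same reason, solving a convex TV-problem does not by itself protect a reconstruction from false structure. Protection has to come from constraints on the map, such as those in Proposition \ref{prop:safe}.

Our results describe what parameter-maps can do. They do not show that a particular trained network produces the maps constructed here, and our constants are too large to give numerical predictions at common image sizes. The exact rates concern denoising with anisotropic TV. Natural next questions are the best risk under the constraints of Proposition \ref{prop:safe}, the smallest admissible scale $a_n$, and the analogue of Theorem \ref{thm:univ} for higher-order regularizers.

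\begin{thebibliography}{99}\small
\bibitem{BEN} M.~Burger, O.~L.~Elvetun and B.~F.~Nielsen. Weighted total variation regularization for inverse problems with significant null spaces. arXiv:2512.04729, 2025.
\bibitem{BurgerOsher} M.~Burger and S.~Osher. Convergence rates of convex variational regularization. \emph{Inverse Problems} 20, 2004.
\bibitem{CES} M.~Camar-Eddine and P.~Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. \emph{Math. Models Methods Appl. Sci.} 12, 2002.
\bibitem{CCN} V.~Caselles, A.~Chambolle and M.~Novaga. The discontinuity set of solutions of the TV denoising problem and some extensions. \emph{Multiscale Model. Simul.} 6, 2007.
\bibitem{CG} S.~Chatterjee and D.~Ghoshal. Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287, 2026.
\bibitem{Chung} C.~Chung, J.~C.~De los Reyes and C.-B.~Sch\"onlieb. Learning optimal spatially-dependent regularization parameters in total variation image restoration. arXiv:1603.09155, 2016.
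\bibitem{CDPX} A.~Cohen, R.~DeVore, P.~Petrushev and H.~Xu. Nonlinear approximation and the space $BV(\R^2)$. \emph{Amer. J. Math.} 121, 1999.
\bibitem{Han} Q.~Han, T.~Wang, S.~Chatterjee and R.~J.~Samworth. Isotonic regression in general dimensions. \emph{Ann. Statist.} 47, 2019.
\bibitem{HPR} M.~Hinterm\"uller, K.~Papafitsoros and C.~N.~Rautenberg. Analytical aspects of spatially adapted total variation regularisation. \emph{J. Math. Anal. Appl.} 454, 2017.
\bibitem{HR} J.-C.~H\"utter and P.~Rigollet. Optimal rates for total variation denoising. \emph{Conference on Learning Theory}, 2016.
\bibitem{Jalalzai} K.~Jalalzai. Discontinuities of the minimizers of the weighted or anisotropic total variation for image reconstruction. arXiv:1402.0026, 2014.
\bibitem{Kofler} A.~Kofler, F.~Altekr\"uger, F.~Antarou Ba, C.~Kolbitsch, E.~Papoutsellis, D.~Schote, C.~Sirotenko, F.~F.~Zimmermann and K.~Papafitsoros. Learning regularization parameter-maps for variational image reconstruction using deep neural networks and algorithm unrolling. arXiv:2301.05888, 2023.
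\bibitem{KT} A.~P.~Korostelev and A.~B.~Tsybakov. \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.
\bibitem{MR} R.~Meester and R.~Roy. \emph{Continuum Percolation}. Cambridge University Press, 1996.
\bibitem{Meyer} Y.~Meyer. \emph{Oscillating Patterns in Image Processing and Nonlinear Evolution Equations}. American Mathematical Society, 2001.
\bibitem{Morotti} E.~Morotti, D.~Evangelista, A.~Sebastiani and E.~Loli Piccolomini. Adaptive weighted total variation boosted by learning techniques in few-view tomographic imaging. arXiv:2501.09845, 2025.
\bibitem{Pragliola} M.~Pragliola, L.~Calatroni, A.~Lanza and F.~Sgallari. On and beyond total variation regularization in imaging: the role of space variance. \emph{SIAM Review} 65, 2023.
\bibitem{Rinaldo} A.~Rinaldo. Properties and refinements of the fused lasso. \emph{Ann. Statist.} 37, 2009.
\bibitem{ROF} L.~I.~Rudin, S.~Osher and E.~Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D} 60, 1992.
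\bibitem{Stone} C.~J.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{Zhang} T.~Zhang. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270, 2026.
\end{thebibliography}

\end{document}
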